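# The Stein exponent determines all error exponents of quantum resource testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal rate at which copies of a state can be distinguished from all free states is its regularised relative entropy of resource. Grinko and Lami recently showed that this rate is a limit of the error exponents of the task. We prove a converse for finite-dimensional theories obeying the Brandão–Plenio axioms. Two such theories have the same regularised relative entropy on *all* single-copy states if and only if their permutation-invariant free states dominate one another up to a factor $e^{o(n)}$. This one function therefore fixes all error and strong converse exponents, the regularised Rényi divergences, and the regularised logarithmic robustness. It generates a nonlinear Schrödinger equation, almost all of whose initial conditions have a unique analytic solution. Continued to imaginary time, these solutions give the regularised sandwiched divergences of order above one. We also obtain a single-letter duality between Rényi orders and, for almost every resourceful state, the exact constant in the square-root bound of Grinko and Lami.

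## I. Introduction

The generalised quantum Stein's lemma [1–3] singles out one measure of a quantum resource, the regularised relative entropy $D^\infty(\rho\|\mathcal F)$. It is the best type II exponent for testing $\rho^{\otimes n}$ against the free states when the type I error merely vanishes. More demanding regimes are described by other quantities. Exponentially small type I errors involve regularised Rényi divergences of order below one, strong converse bounds involve orders above one [4], and exact domination by a free state involves the regularised max-relative entropy. Each requires its own optimisation over correlated free states on arbitrarily many copies.

Grinko and Lami [5] connected these regimes in one direction. They proved that the regularised Rényi divergences converge to $D^\infty$ as the order increases to one. They also showed that a type I error $e^{-sn}$ costs only $O(\sqrt s)$ in the type II exponent. Their work suggests three questions:

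(a) Is information lost in this limit, or does the function $D^\infty(\cdot\|\mathcal F)$ determine all the other exponents?

(b) If it does, how are they recovered?

(c) What is the true coefficient of $\sqrt s$?

There is a good reason to expect a loss. Relative entropy sees only the logarithm of a free state, and closeness of logarithms does not imply domination. Rotate the state proportional to $\mathrm{diag}(1,e^{-n})$ by an angle $1/n$. Its logarithm changes by $O(1)$, yet the max-relative entropy between the two states is $n-O(\log n)$.

We show that the Brandão–Plenio axioms rule out any such loss. This answers (a), and the proof also answers (b) and, for almost every resourceful state, (c).

## II. Quantum resource theories

### A. General formalism

Fix $\mathcal H=\mathbb C^d$ with $d\ge2$. A *theory* is a sequence $\mathcal F=(\mathcal F_n)_n$ of sets of free states on $\mathcal H^{\otimes n}$ obeying the Brandão–Plenio axioms:

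1. Each $\mathcal F_n$ is closed and convex.
2. $\mathcal F_1$ contains a state $\tau\ge c\mathbb 1$ with $c>0$.
3. Partial traces of free states are free.
4. Tensor products of free states are free.
5. Permutations of the copies preserve $\mathcal F_n$.

Separable states, PPT states and stabiliser mixtures are examples. We call an operator *invariant* if it commutes with all permutations of the copies. Logarithms are natural.

For a divergence $\mathbb D$, put $\mathbb D(\omega\|\mathcal F_n)=\min_{\sigma\in\mathcal F_n}\mathbb D(\omega\|\sigma)$ and $\mathbb D^\infty(\rho\|\mathcal F)=\lim_n\frac1n\mathbb D(\rho^{\otimes n}\|\mathcal F_n)$. We use the relative entropy $D$, the Petz divergences $D_\alpha$, and the sandwiched divergences
$$\widetilde D_\alpha(\rho\|\sigma)=\frac{\alpha}{\alpha-1}\log\big\|\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big\|_\alpha .$$
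The endpoints are $\widetilde D_\infty=D_{\max}$ and $\widetilde D_{1/2}=-2\log F$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

Extend the Stein exponent homogeneously to positive matrices:
$$f(\rho)=\operatorname{Tr}\rho\cdot D^\infty(\rho/\operatorname{Tr}\rho\,\|\,\mathcal F).$$
This function is convex, and $\partial f$ denotes its subdifferential.

### B. Resource testing and error exponents

The least worst-case type II error compatible with type I error $\varepsilon$ is $\exp[-D_H^\varepsilon(\rho^{\otimes n}\|\mathcal F_n)]$. For non-free $\rho$ and small $s>0$, the result of Fang and Hayashi [4], in the form stated in [5], is
$$r(s):=\lim_n\tfrac1nD_H^{e^{-sn}}(\rho^{\otimes n}\|\mathcal F_n)=\lim_n\sup_{0<\alpha<1}\Big\{\tfrac1nD_\alpha(\rho^{\otimes n}\|\mathcal F_n)-\frac{\alpha s}{1-\alpha}\Big\}.\tag{1}$$

## III. Results

**Theorem 1 (The Stein exponent is a complete invariant).** *For two theories $\mathcal F,\mathcal F'$ on $\mathcal H$, the following are equivalent.*

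*(i) $D^\infty(\rho\|\mathcal F)=D^\infty(\rho\|\mathcal F')$ for every state $\rho$ on $\mathcal H$.*

*(ii) There are numbers $\delta_n=o(n)$ such that every invariant $\sigma\in\mathcal F_n$ satisfies $\sigma\le e^{\delta_n}\sigma'$ for some $\sigma'\in\mathcal F_n'$, and vice versa.*

*In that case, for all $n$, all invariant states $\omega$ on $\mathcal H^{\otimes n}$ and all $\varepsilon\in(0,1)$,*
$$\big|D_H^\varepsilon(\omega\|\mathcal F_n)-D_H^\varepsilon(\omega\|\mathcal F_n')\big|\le\delta_n .$$
*Moreover, the theories have the same $\widetilde D_\alpha^\infty$ for $\alpha\in[\frac12,\infty]$ and the same $D_\alpha^\infty$ for $\alpha\in(0,1)$.*

The bound is uniform in $\varepsilon$, so it covers the Hoeffding, Chernoff and strong converse regimes at once. As an example, the separable and PPT Stein exponents agree on all states of a given bipartite system exactly when invariant PPT states on $n$ copies have logarithmic generalised robustness of entanglement $o(n)$.

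The next theorem answers question (b). Its unknown $Y$ is a $d\times d$ matrix, that is, a purification of $YY^\dagger$.

**Theorem 2 (Reconstruction in imaginary time).** *For any theory and Lebesgue-almost every state $\nu$, the problem*
$$\frac{dY}{dt}\in\frac i2\,\partial f(YY^\dagger)\,Y,\qquad Y|_{t=0}=\sqrt\nu\tag{2}$$
*has exactly one real-analytic solution germ at $t=0$. Write it as $Y_\nu(it)$. Then $z\mapsto Y_\nu(z)$ continues analytically along $[0,1)$. For every state $\rho$ and every $\beta\in(0,1)$,*
$$\widetilde D^\infty_{1/(1-\beta)}(\rho\|\mathcal F)=\frac2\beta\log\operatorname*{ess\,sup}_\nu\big\|\sqrt\rho\;Y_\nu(\beta)\big\|_1 .\tag{3}$$

For $\mathcal F_n=\{\sigma^{\otimes n}\}$ one finds $Y_\nu(z)=\sigma^{-z/2}\nu^{(1+z)/2}$, and (3) is Hölder duality. Thus (2) plays the role of a relative modular flow for a whole resource theory.

The link between the orders comes from the following description of invariant free states.

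**Theorem 3 (I.i.d. witnesses and Rényi duality).** *In any theory, with $\nu$ ranging over states on $\mathcal H$:*

*(i) Uniformly over invariant states $\omega$ on $\mathcal H^{\otimes n}$,*
$$D_{\max}(\omega\|\mathcal F_n)=\max_\nu\big\{n\widetilde D_{1/2}^\infty(\nu\|\mathcal F)-\widetilde D_{1/2}(\omega\|\nu^{\otimes n})\big\}+o(n).$$

*(ii) For every state $\rho$ and every $\beta\in(0,1]$,*
$$\widetilde D^\infty_{1/(1-\beta)}(\rho\|\mathcal F)=\max_\nu\Big\{\widetilde D^\infty_{1/(1+\beta)}(\nu\|\mathcal F)-\tfrac1\beta\widetilde D_{1/2}(\rho\|\nu)\Big\}.$$

*(iii) For $\alpha\in[\frac12,1)$, the function $\widetilde D_\alpha^\infty(\cdot\|\mathcal F)$ is continuously differentiable on full-rank states.*

Finally, we answer question (c).

**Theorem 4 (The square-root coefficient).** *In any theory, for Lebesgue-almost every state $\rho$, put $g=\nabla f(\rho)$ and $V=\operatorname{Tr}\rho g^2-(\operatorname{Tr}\rho g)^2$. As $\alpha\to1^-$, both $\widetilde D_\alpha^\infty(\rho\|\mathcal F)$ and $D_\alpha^\infty(\rho\|\mathcal F)$ equal $f(\rho)-\frac12(1-\alpha)V+o(1-\alpha)$. If also $f(\rho)>0$, then*
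$$r(s)=D^\infty(\rho\|\mathcal F)-\sqrt{2Vs}+o(\sqrt s)\qquad(s\to0^+).$$

## IV. Discussion

The proof identifies the regularised Rényi divergences of orders in $[\frac12,1]$ with a weak geodesic in the space of Kähler metrics on the projective space of purifications. This step uses Finski's theorem on submultiplicative norms [6]. The limit theorem of [5] then says that the initial velocity of the geodesic is $-D^\infty$.

For smooth geodesics, Semmes and Donaldson [7] related the initial value problem to Hamiltonian flows in imaginary time. Rubinstein and Zelditch [8] proved uniqueness in class $C^3$. No such smoothness is available here, and the analogous statements fail for general weak solutions. Xiao found distinct bounded geodesics with the same initial velocity, answering a question in Darvas's survey [9]. Dujardin found weak solutions without the holomorphic discs that underlie the smooth theory; for $C^2$ solutions see Yang and You [10].

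The extra input in our setting is a concavity property, which follows from mixing free states. It gives uniform bounds on Bergman kernels, which we use in the manner of Berman and Berndtsson [11] to construct the discs. On the quantum side, our universal free state is related to the de Finetti reductions of [12].

The results have limits. Theorem 1 needs equality of the Stein exponents at all states, concerns only invariant free states, and gives no rate for $\delta_n/n$. Formula (3) removes every regularisation except the one in $f$, but analytic continuation is unstable, so it is not an efficient algorithm. Theorem 4 leaves open a null set of states, which may contain states of special interest.

---

# Supplementary Information

## S.I. The setup

### A. Notation

Let $\mathcal V$ be the space of $d\times d$ complex matrices with Hilbert–Schmidt norm $|\cdot|$. Let $\mathbb X=\mathbb P(\mathcal V)$, of dimension $m=d^2-1$, with unitarily invariant probability measure $\mathrm{vol}$. Functions on $\mathbb X$ are evaluated at representatives with $|Y|=1$.

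The space $S_n=\mathrm{Sym}^n\mathcal V$ consists of the invariant operators on $\mathcal H^{\otimes n}$. Its dimension $N_n$ is polynomial in $n$. An element $\psi\in S_n$ defines the polynomial $\langle\psi,Y^{\otimes n}\rangle$, and symmetrised tensor products correspond to products of polynomials. We write $\approx$ for equality up to factors polynomial in $n$, uniformly in the other variables.

For $\beta\in[0,1]$ and $\rho\ge0$, define
$$Q_{n,\beta}(\rho)=\max_{\sigma\in\mathcal F_n}\|\sigma^{\beta/2}\rho^{\otimes n}\sigma^{\beta/2}\|_{1/(1+\beta)},\qquad P_\beta(\rho)=\lim_nQ_{n,\beta}(\rho)^{1/n}.$$
By Axiom 4 the limit is a supremum. The function $P_\beta$ is homogeneous of degree one, $P_0=\operatorname{Tr}$, and on states $P_\beta=\exp(-\beta\widetilde D^\infty_{1/(1+\beta)})$. Put
$$f_\beta=\frac{\operatorname{Tr}-P_\beta}{\beta},\qquad\varphi(z,Y)=\log P_{\operatorname{Re}z}(YY^\dagger),\qquad u_\beta=\varphi(\beta,Y)-\log|Y|^2 .$$
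We write $z=\beta+it$. The limit theorem of Grinko and Lami [5, Theorem S2], $\lim_{\alpha\to1^-}\widetilde D^\infty_\alpha=D^\infty$, gives
$$f_\beta\to f\quad\text{pointwise as }\beta\to0^+.\tag{S1}$$
A *leaf* over a rectangle in the strip $0<\operatorname{Re}z<1$ is a holomorphic map $Y$ into $\mathcal V$ with $\varphi(z,Y(z))=0$.

### B. Results from the literature

We abbreviate plurisubharmonic to psh. Call $u\in C(\mathbb X)$ *admissible* if $\log|Y|^2+u$ is psh. A continuous family $u_z$ is admissible if $\log|Y|^2+u_z$ is jointly psh.

**(A) Submultiplicative norms** [6, Theorem 1.1]. Let $\|\cdot\|_n$ be norms on $S_n$ that are submultiplicative for the symmetrised product. Suppose that $\phi(Y)=\lim_n\frac2n\log\max_\psi|\langle\psi,Y^{\otimes n}\rangle|/\|\psi\|_n$ is finite and continuous on $\mathcal V\setminus\{0\}$. Then, uniformly in $\psi$,
$$\|\psi\|_n=e^{o(n)}\max_Y|\langle\psi,Y^{\otimes n}\rangle|e^{-n\phi(Y)/2}.$$

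**(B) Monge–Ampère measures** [13, 14]. An admissible $u$ has a probability measure $\mathrm{MA}(u)$, which depends continuously on $u$, with $\mathrm{MA}(0)=\mathrm{vol}$. We use three facts.

- For a fixed nonzero homogeneous polynomial $p$, the integral $\int|\log|p||\,d\mathrm{MA}(u)$ is bounded in terms of $\|u\|_\infty$.
- *Domination principle:* if $\log|Y|^2+w$ is psh and $w\le u$ holds $\mathrm{MA}(u)$-almost everywhere, then $w\le u$ everywhere.
- The Monge–Ampère energy satisfies $E(0)=0$ and $E(w)-E(u)\le\int(w-u)\,d\mathrm{MA}(u)$. For an admissible family, $dd^cE(u_z)$ is a positive multiple of the fibre integral of $\Omega^{m+1}$, where $\Omega=dd^c(\log|Y|^2+u_z)$.

**(C) Gram operators** [14, Theorem A; 15, Theorem B]. For admissible $u$, set
$$G_n(u)=N_n\int|Y^{\otimes n}\rangle\langle Y^{\otimes n}|\,e^{-(n+d^2)u}\,d\mathrm{vol},$$
so that $G_n(0)=\mathbb 1$. Then:

- $\langle\psi,G_n\psi\rangle=e^{o(n)}\max_{\mathbb X}|\langle\psi,Y^{\otimes n}\rangle|^2e^{-nu}$, uniformly in $\psi$;
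- $-(nN_n)^{-1}\log\det G_n\to E(u)$;
- the probability measures $\langle Y^{\otimes n},G_n^{-1}Y^{\otimes n}\rangle e^{-(n+d^2)u}\,\mathrm{vol}$ converge weakly to $\mathrm{MA}(u)$.

**(D) Berndtsson's theorem** [16, Theorem 1.2]. For an admissible family and holomorphic $\xi(z)\in S_n$, the function $\log\langle\xi,G_n(u_z)^{-1}\xi\rangle$ is subharmonic. This is the cited theorem for $\mathcal O(n+d^2)$. Continuous families are covered by averaging over $z$ and $GL(\mathcal V)$.

**(E) Superposition principle** [17, Theorem 8.2.1]. A weakly continuous curve of probability measures solving a continuity equation with square-integrable velocity field is the family of marginals of a random absolutely continuous integral curve. We apply this with $\mathbb X$ embedded in a Euclidean space.

**(F) Convex functions** [18]. Let finite convex functions on an open set converge pointwise. Then they converge locally uniformly, and their subgradients at converging points accumulate only at subgradients of the limit. For a convex $f$ and almost every $\rho$, one has $\partial f(\rho')\subset\nabla f(\rho)+O(|\rho'-\rho|)$ (Alexandrov's theorem).

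We also use data processing for $\widetilde D_\alpha$ with $\alpha\ge\frac12$, and Hélein's theorem that weakly harmonic $W^{1,2}$ maps from a planar domain to a compact manifold are smooth [19].

## S.II. Main results: proofs

Lemmas S1–S3 show that each $u_\beta$ is admissible, and we put $\mu_\beta=\mathrm{MA}(u_\beta)$. Lemmas S4–S6 construct leaves that carry almost all of $\mu_\beta$. Lemma S7 shows that these leaves solve (2). The lemmas are proved in Section S.III, independently of the theorems.

**Proof of Theorem 3.** Apply Lemmas S1 and S3 with $\beta=1$ and $\psi=\sqrt\omega$. Since $|\langle\psi,Y^{\otimes n}\rangle|\le F(\omega,(YY^\dagger)^{\otimes n})$, we obtain "$\le$" in (i). Conversely, if $\omega\le\lambda\sigma$ with $\sigma$ free, then $F(\omega,\nu^{\otimes n})^2\le\lambda P_1(\nu)^n$. This gives "$\ge$".

Taking instead $\psi=\sqrt\rho^{\,\otimes n}$ and any $\beta\in(0,1]$ gives
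$$\exp\big(\beta\widetilde D^\infty_{1/(1-\beta)}(\rho\|\mathcal F)\big)=\max_Y\frac{|\operatorname{Tr}\sqrt\rho\,Y|^2}{P_\beta(YY^\dagger)}.\tag{S2}$$
Optimising over $Y\mapsto YU$ with $U$ unitary yields (ii). Part (iii) is Lemma S2(c). ∎

**Proof of Theorem 2.** Fix $b<1$ and $h>0$, and take the measure $\lambda$ on leaves from Lemma S6. By (B), $\mu_\beta$ gives no mass to $\{\det Y=0\}$. Hence $\lambda$-almost every leaf satisfies Lemma S7 and solves the inclusion in (2) on the imaginary axis. Letting $\beta\to0$ in Lemma S6 shows that the $\lambda$-law of $[Y(it)]$ is at most $\mathrm{vol}$ for each $|t|<h$.

*Uniqueness.* Let $Z_K$ be the set of full-rank states $\rho$ at which $f$ is differentiable, $|\nabla f(\rho)|\le K$, and
$$|g-\nabla f(\rho)|\le K|\rho'-\rho|\quad\text{whenever }\rho'>0,\ |\rho'-\rho|\le1/K,\ g\in\partial f(\rho').$$
By (F) and homogeneity, these sets increase to a set of full measure. The bound on the boundary laws and Fatou's lemma then show the following. For $\lambda$-almost every leaf there are $K$ and $t_j\to0$, $t_j\neq0$, with $Y(it_j)Y(it_j)^\dagger\in Z_K$.

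Let $\Delta(t)$ be the difference between $Y(it)$ and another analytic solution with the same initial value. Then $|\dot\Delta(t_j)|\le C_K|\Delta(t_j)|$ for large $j$. But a nonzero analytic function vanishing at $0$ has $|\dot\Delta|/|\Delta|\to\infty$ there. So $\Delta\equiv0$.

*Existence almost everywhere.* The law of $[Y(0)]$ is at most $\mathrm{vol}$ and has mass at least $1-C_bh$. Let $h\to0$ and then $b\to1$. Almost every initial value therefore has a unique analytic solution, which continues along $[0,1)$. The inclusion is invariant under $Y\mapsto YU$, so the solution starting at $\sqrt\nu\,U$ is $Y_\nu U$, and
$$P_\beta\big(Y_\nu(\beta)Y_\nu(\beta)^\dagger\big)=1.\tag{S3}$$

Choose $(\nu,U)$ so that $\sqrt\nu\,U$ is uniform on the unit sphere of $\mathcal V$. Then $\nu$ has normalised Lebesgue law. The law of $[Y_\nu(\beta)U]$ and the measure $\mu_\beta$ both dominate the $\lambda$-law of $[Y(\beta)]$, whose mass is at least $1-C_bh$. Letting $h\to0$ gives
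$$[Y_\nu(\beta)U]\sim\mu_\beta .\tag{S4}$$

*The formula.* Let $\Lambda=\operatorname*{ess\,sup}_\nu\|\sqrt\rho\,Y_\nu(\beta)\|_1^2$. By (S3), $\Lambda$ is at most the quantity in (S2). By (S3) and (S4), the inequality $\log|\operatorname{Tr}\sqrt\rho\,Y|^2\le\varphi(\beta,Y)+\log\Lambda$ holds $\mu_\beta$-almost everywhere. The domination principle extends it to all $Y$, which proves (3). ∎

**Proof of Theorem 1.** Assume (i). Both theories have the same equation (2), and hence the same $Y_\nu$ for almost every $\nu$. By (S3) and (S4), for each $\beta<1$ we have $\mu_\beta=\mu'_\beta$, and $u_\beta=u'_\beta$ almost everywhere for this measure. The domination principle, applied in both directions, gives $u_\beta=u_\beta'$. Continuity in $\beta$ then gives $P_1=P_1'$.

By Theorem 3(i), $D_{\max}(\omega\|\mathcal F_n)$ and $D_{\max}(\omega\|\mathcal F_n')$ differ by $o(n)$, uniformly over invariant $\omega$. Taking $\omega$ free in either theory gives (ii).

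Now assume (ii), and let $\mathbb D$ be any of the divergences in the statement. For invariant $\omega$, data processing under the permutation twirl lets us restrict the minimum over free states to invariant ones. Also, $\sigma\le e^\delta\sigma'$ implies $\mathbb D(\omega\|\sigma')\le\mathbb D(\omega\|\sigma)+\delta$. This proves (i) and the remaining claims. ∎

**Proof of Theorem 4.** Let $\rho$ be a full-rank point of differentiability of $f$ at which $Y=Y_\rho$ is defined and satisfies (S3). Then $Y'(0)=\frac12g\sqrt\rho$, and $\operatorname{Tr}\rho g=f(\rho)$ by homogeneity. Since $|Y(it)|=1$, we have $\operatorname{Re}\langle Y(0),Y''(0)\rangle=|Y'(0)|^2$. Thus $\rho_\beta=Y(\beta)Y(\beta)^\dagger$ satisfies
$$\rho_\beta=\rho+\tfrac\beta2(g\rho+\rho g)+O(\beta^2),\qquad\operatorname{Tr}\rho_\beta=1+\beta f(\rho)+\tfrac{\beta^2}2\operatorname{Tr}\rho g^2+O(\beta^3).$$
By (S3), $f_\beta(\rho_\beta)=(\operatorname{Tr}\rho_\beta-1)/\beta$. By (S1) and (F), $\nabla f_\beta\to g$ uniformly on the segment from $\rho$ to $\rho_\beta$. Therefore
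$$f_\beta(\rho)=f_\beta(\rho_\beta)-\beta\operatorname{Tr}\rho g^2+o(\beta)=f(\rho)-\tfrac\beta2\operatorname{Tr}\rho g^2+o(\beta).$$
It follows that $\widetilde D^\infty_{1/(1+\beta)}=-\beta^{-1}\log(1-\beta f_\beta)=f-\beta V/2+o(\beta)$ at $\rho$.

The Petz case follows from $\widetilde D_\alpha\le D_\alpha\le\widetilde D_{1/(2-\alpha)}$. These are the Araki–Lieb–Thirring and Hölder inequalities, respectively.

In (1), the functions $\frac1nD_\alpha(\rho^{\otimes n}\|\mathcal F_n)$ are uniformly bounded and nondecreasing in $\alpha$. The penalty is continuous and diverges at $\alpha=1$. A finite net in $\alpha$ therefore shows that the limit and supremum commute.

If $V>0$, monotonicity forces the optimal $\alpha$ to tend to one as $s\to0$. Maximising $-\frac12(1-\alpha)V-s/(1-\alpha)$ then gives the claim. If $V=0$, take $1-\alpha=K\sqrt s$ with $K$ arbitrarily large, and use $r(s)\le f(\rho)$. ∎

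## S.III. Technical lemmas

### A. From free states to a geodesic

**Lemma S1 (Universal free state).** *There are positive definite operators $T_n$ on $S_n$ such that, for $\beta\in[0,1]$,*
$$Q_{n,\beta}(YY^\dagger)\approx\langle Y^{\otimes n},T_n^\beta Y^{\otimes n}\rangle,\qquad\min_{\sigma\in\mathcal F_n}\|\sigma^{-\beta/2}\psi\psi^\dagger\sigma^{-\beta/2}\|_{1/(1-\beta)}\approx\langle\psi,T_n^{-\beta}\psi\rangle .$$

*Proof.* By Schur–Weyl duality, an invariant operator has the form $A=\bigoplus_\lambda\hat A_\lambda\otimes\mathbb 1_{p_\lambda}/p_\lambda$. Here $\hat A=\bigoplus_\lambda\hat A_\lambda$ acts on a space of polynomial dimension $r_n$.

As in John's ellipsoid theorem, choose an invariant free state $\sigma_n$ maximising $\det\hat\sigma_n$. It is invertible by Axioms 2 and 4. First-order optimality gives $\operatorname{Tr}\hat\sigma_n^{-1}\hat\sigma\le r_n$, and hence $\sigma\le r_n\sigma_n$, for every invariant free $\sigma$.

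Data processing restricts both optimisations to invariant $\sigma$. Operator monotonicity of $x^\beta$ then lets us take $\sigma=\sigma_n$ at a polynomial cost. For the Schatten index $\alpha=1/(1\pm\beta)$, the multiplicities enter as $p_\lambda^{1-(1\pm\beta)\alpha}=1$. On a space of dimension $r_n$, these Schatten norms of a positive operator are within a factor $r_n$ of its trace. So we may take $T_n$ to be left multiplication by $\bigoplus_\lambda\hat\sigma_{n,\lambda}\otimes\mathbb 1_{p_\lambda}$. ∎

**Lemma S2 (Concavity and regularity).**

*(a) $P_\beta$ is concave, and $c^\beta\operatorname{Tr}\rho\le P_\beta(\rho)\le\operatorname{Tr}\rho$.*

*(b) $P_\beta(\rho)$ is jointly continuous for $\beta\in[0,1]$ and $\rho\ge0$, and $\varphi$ is psh.*

*(c) For $\rho>0$, the gradient $M=\nabla P_\beta(\rho)$ exists and is jointly continuous. It satisfies $\operatorname{Tr}M\rho=P_\beta(\rho)$, and $\operatorname{Tr}M\rho'\ge P_\beta(\rho')$ for all $\rho'\ge0$. In particular, $M\ge c^\beta\mathbb 1$.*

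*Proof.* (a) The bounds follow from Axiom 2 and $\widetilde D_\alpha\ge0$. The operator $(\rho_1+\rho_2)^{\otimes n}$ dominates $\binom nk$ times the twirl of $\rho_1^{\otimes k}\otimes\rho_2^{\otimes(n-k)}$. Use the twirl of a product of optimal free states. Data processing gives
$$Q_{n,\beta}(\rho_1+\rho_2)\ge\tbinom nkQ_{k,\beta}(\rho_1)\,Q_{n-k,\beta}(\rho_2).$$
Take $n$th roots and optimise the limit of $k/n$. This gives $P_\beta(\rho_1+\rho_2)\ge P_\beta(\rho_1)+P_\beta(\rho_2)$. With homogeneity, $P_\beta$ is concave and monotone.

(b) Put $\alpha=1/(1+\beta)$ and expand $(\rho+\omega)^{\otimes n}$. Apply $\operatorname{Tr}(A+B)^\alpha\le\operatorname{Tr}A^\alpha+\operatorname{Tr}B^\alpha$, and in each term trace out the copies of $\omega$. Data processing and Axiom 3 give
$$P_\beta(\rho+\omega)^\alpha\le P_\beta(\rho)^\alpha+(\operatorname{Tr}\omega)^\alpha .$$
Together with monotonicity, this makes the family $P_\beta$ locally equicontinuous in $\rho$.

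By Lemma S1, $\varphi$ is the locally bounded pointwise limit of the psh functions $\frac1n\log|T_n^{z/2}Y^{\otimes n}|^2$. So it is convex in $\beta$, and continuous for $0<\beta<1$. Continuity at $0$ follows from (a). At $1$, convexity gives upper semicontinuity, and $P_\beta=\sup_nQ_{n,\beta}^{1/n}$ gives lower semicontinuity. The limit $\varphi$ is therefore continuous and psh.

(c) Let $\delta(k)$ be the one-sided derivative of $P_\beta(YY^\dagger)$ at an invertible $Y$ in direction $k$. Concavity gives $\delta(k)+\delta(-k)\le0$. Plurisubharmonicity gives $\int\delta(e^{i\theta}k)\,d\theta\ge0$. Hence $\delta(-k)=-\delta(k)$.

The matrices $kY^\dagger+Yk^\dagger$ exhaust the Hermitian ones, so the concave function $P_\beta$ is differentiable. The other claims follow from (F), homogeneity and (a). ∎

In particular, each $f_\beta$ is convex, and so is $f$. Let $\Omega=dd^c\varphi$, viewed as a current on the product of the strip with $\mathbb X$.

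**Lemma S3 (Geodesic equation).** *For each $\beta\in[0,1]$, uniformly in $\psi$,*
$$\langle\psi,T_n^{-\beta}\psi\rangle=e^{o(n)}\max_Y\frac{|\langle\psi,Y^{\otimes n}\rangle|^2}{P_\beta(YY^\dagger)^n}.$$
*Moreover, $E(u_\beta)=\beta E(u_1)$ and $\Omega^{m+1}=0$.*

*Proof.* For any operator $\psi$ on $\mathcal H^{\otimes n}$, put
$$\|\psi\|_{\mathcal F}^2=\min\{\lambda:\ \psi\psi^\dagger\le\lambda\sigma\text{ for some }\sigma\in\mathcal F_n\}.$$
This defines a norm, by Axiom 1 and the inequality
$$(\psi+\chi)(\psi+\chi)^\dagger\le(a+b)\big(\psi\psi^\dagger/a+\chi\chi^\dagger/b\big),\qquad a=\|\psi\|_{\mathcal F},\quad b=\|\chi\|_{\mathcal F}.$$
By Axioms 4 and 5, it is submultiplicative for the symmetrised product on $\bigoplus_nS_n$. So is the Hilbert–Schmidt norm.

By Calderón's bilinear interpolation theorem, the complex interpolation norm between these two, with parameter $\beta$, is submultiplicative as well. By Lemma S1, its square is $\approx\langle\psi,T_n^{-\beta}\psi\rangle$. The associated function $\phi$ in (A) is therefore $\varphi(\beta,\cdot)$, which is continuous. This proves the first claim.

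By (C), $G_n(u_\beta)$ and $T_n^{-\beta}$ agree in operator order up to $e^{o(n)}$. Hence $E(u_\beta)=\beta\lim_n(nN_n)^{-1}\operatorname{Tr}\log T_n$ is linear in $\beta$. By (B), the positive measure $\Omega^{m+1}$ vanishes. ∎

### B. Construction of leaves

**A velocity field.** The current $\Theta=\Omega^m$ is positive and closed, has bidimension $(1,1)$, and is invariant under translations in $t$. In coordinates $w_0=z,w_1,\dots,w_m$, it is a positive semidefinite matrix of measures $\Theta^{j\bar k}$. We normalise it so that $\Theta^{0\bar0}=\mu_\beta\,d\beta\,dt$.

By Cauchy–Schwarz, $\Theta^{j\bar0}=v^j\Theta^{0\bar0}$ for a Borel vector field $v(\beta,x)$ tangent to $\mathbb X$. With $v^0=1$, we have the matrix inequality
$$(\Theta^{j\bar k})\ge(v^j\bar v^k)\,\Theta^{0\bar0}.\tag{S5}$$
In particular, $v$ is locally square-integrable. Test closedness of $\Theta$ against $\chi\,d\bar z$ with $\chi$ real, and separate real and imaginary parts. This gives
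$$\partial_\beta\mu_\beta+\operatorname{div}(v\mu_\beta)=0,\qquad\operatorname{div}(iv\,\mu_\beta)=0\ \text{ for almost every }\beta.\tag{S6}$$

**A Hermitian bundle.** To obtain smoothness in $\beta$, set $\tilde u_\beta=\int u_{(1-2\eta)\beta+\eta s}\,\chi(s)\,ds$. Here $\chi$ is a smooth probability density supported in $(\frac12,\frac32)$. We choose $\eta=\eta_n$ so small that $(n+d^2)|\tilde u-u|\le1/n$. This family is admissible, and $G_{n,\beta}:=G_n(\tilde u_\beta)$ differs from $G_n(u_\beta)$ by a factor $1+O(1/n)$ in operator order. Define
$$K_n(\beta,Y)=\langle Y^{\otimes n},G_{n,\beta}^{-1}Y^{\otimes n}\rangle,\qquad\ell_n(\beta)=-N_n^{-1}\log\det G_{n,\beta},$$
$$b_n=\log K_n-n\varphi,\qquad A_n(\beta)=\int b_n\,d\mu_\beta .$$

Give the trivial bundle with fibre $S_n$ over the strip the metric $G_{n,\beta}^{-1}$ and its Chern connection $\nabla$. For holomorphic $\xi$,
$$\partial_z\partial_{\bar z}\log\|\xi\|^2=\frac{\|(\nabla_z\xi)^\perp\|^2+\langle\xi,R\xi\rangle}{\|\xi\|^2},\qquad\operatorname{Tr}R=\tfrac14N_n\ell_n'',\tag{S7}$$
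where $R\,d\bar z\wedge dz$ is the curvature. By (D), $R\ge0$.

Let $e_n(\beta,x)$ be the unit vector proportional to $Y^{\otimes n}$, where $x=[Y]$. Let $L_n(\beta,x)\ge0$ be the Levi form of $\log K_n$ in the direction $(1,v)$, and put $\kappa_n(\beta)=\int L_n\,d\mu_\beta$.

Suppose $z$ moves at unit speed and $x$ moves with velocity $\dot z\,v$. By (S7), the ray of $e_n$ then moves, relative to parallel transport, with angular speed at most $\sqrt{L_n}$.

**Lemma S4 (Bounded curvature).** *We have $b_n\le-d\log|\det Y|^2+O(1/n)$. There is a constant $C$ such that, for all $0<a<b<1$,*
$$\limsup_n\int_a^b(\kappa_n+\ell_n'')\,d\beta\le\frac C{1-b}.$$

*Proof.* Fix an invertible unit matrix $Y_0$ and let $M=\nabla P_\beta(Y_0Y_0^\dagger)$. Then $P_\beta(YY^\dagger)\le|M^{1/2}Y|^2$ for all $Y$. The change of variables $Y\mapsto M^{1/2}Y$ gives
$$G_n(u_\beta)\ge(\det M)^{-d}(M^{-1})^{\otimes n}.$$
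Hence $b_n(\beta,Y_0)\le d\log\det M+O(1/n)$. Since $\operatorname{Tr}Y_0^\dagger MY_0\le1$, we have $\det M\le|\det Y_0|^{-2}$. This proves the first claim, and (B) then gives $A_n\le C$.

Since $\Theta\wedge\Omega=0$, we have $\Theta\wedge dd^c\log K_n=dd^c(b_n\Theta)$. Integrate over $\mathbb X$ and use (S5). As distributions,
$$A_n''\ge4\kappa_n\ge0 .$$

We next compare $\ell_n$ with the energy, using convexity arguments of Donaldson and Berman [20]. For $G=G_{n,\beta}$, the functions $w_s=\frac1n\log\langle Y^{\otimes n},G^{-s}Y^{\otimes n}\rangle$ form an admissible family in $s=\operatorname{Re}z$. So $E(w_s)$ is convex. It vanishes at $s=0$, with derivative $\int\dot w_0\,d\mathrm{vol}=\ell_n(\beta)/n$. Therefore
$$\ell_n(\beta)-nE(u_\beta)\le nE(w_1)-nE(u_\beta)\le A_n(\beta).$$

For a lower bound, consider $-N_n^{-1}\log\det G_n(u_\beta)$, without smoothing. It is convex, being a limit of the smoothed versions as $\eta\to0$, and it vanishes at $0$. By (S1), $u_\beta/\beta\to-f(YY^\dagger)$ boundedly. So its right derivative at $0$ is $-(n+d^2)\bar f$, where $\bar f=\int f(YY^\dagger)\,d\mathrm{vol}$.

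Also $\beta E(u_1)=E(u_\beta)\le\int u_\beta\,d\mathrm{vol}$, so $E(u_1)\le-\bar f$. Altogether,
$$-d^2\bar f\beta-O(1/n)\le\ell_n(\beta)-n\beta E(u_1)\le A_n(\beta)\le C .$$
The two middle functions are convex and are $O(1/n)$ at $\beta=0$. Their slopes at $a$ are thus at least $-d^2\bar f-o(1)$, and their slopes at $b$ are $O(1/(1-b))$. This proves the lemma. ∎

**Lemma S5 (Separation of points).** *Fix $\beta\in(0,1)$ and put $B_n=K_ne^{-(n+d^2)\tilde u_\beta}$. Then $B_n\,\mathrm{vol}\to\mu_\beta$ in total variation. For any random pair $(x,x')$ with both marginals $\mu_\beta$,*
$$\mathbf 1_{x\ne x'}\,|\langle e_n(\beta,x),e_n(\beta,x')\rangle|\to0\quad\text{in probability}.$$

*Proof.* Away from $\{\det Y=0\}$, Lemma S2(a) makes $u_\beta$ locally semiconcave. Being admissible, it has locally bounded Laplacian there. So $\mu_\beta=J\,\mathrm{vol}$, where $J$ is the determinant of the pointwise Levi form of $\varphi(\beta,\cdot)$ relative to the Fubini–Study form.

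By Alexandrov's theorem, $\varphi(\beta,\cdot)$ has a second-order Taylor expansion at almost every $x$. At such a point we use the local Bergman kernel estimate, as in [11]. Choose coordinates that diagonalise the Levi form, with eigenvalues $\lambda_j$, and rescale them by $n^{-1/2}$. The weight defining $G_{n,\beta}$ becomes $\sum_j\lambda_j|w_j|^2+o(1)$ on bounded sets, up to a pluriharmonic term.

Let $p_x$ be the normalised reproducing kernel at $x$. Let $m_n(x,\delta)$ be the fraction of its squared norm lying within distance $\delta$ of $x$. The sub-mean value inequality on $\{|w|<R_0\}$ gives
$$B_n(x)\le\bigg(\frac{\pi^m}{\int_{|w|<R_0}e^{-\sum_j\lambda_j|w_j|^2}dw}+o(1)\bigg)m_n(x,\delta).$$
Letting $R_0\to\infty$ yields
$$\limsup_nB_n(x)/m_n(x,\delta)\le J(x).\tag{S8}$$

By Lemma S4, the $B_n$ are uniformly bounded on compact subsets of $\{\det Y\ne0\}$. So $(B_n-J)_+\to0$ in $L^1$ on those sets. By (C), little of the mass of $B_n\,\mathrm{vol}$ lies near $\{\det Y=0\}$. Since $B_n$ and $J$ both integrate to one, $B_n\to J$ in $L^1$.

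Now (S8) implies $m_n(\cdot,\delta)\to1$ in $\mu_\beta$-probability. If $\operatorname{dist}(x,x')>2\delta$, then
$$|\langle e_n(\beta,x),e_n(\beta,x')\rangle|=|\langle p_x,p_{x'}\rangle|\le\sqrt{1-m_n(x,\delta)}+\sqrt{1-m_n(x',\delta)} .$$
Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ∎

**Lemma S6 (Leaves over thin rectangles).** *For each $b<1$ there is $C_b$ with the following property. For every $h>0$, there is a measure $\lambda$ on leaves over $(0,b)+i(-h,h)$, of mass at least $1-C_bh$, under which the law of $[Y(z)]$ is at most $\mu_{\operatorname{Re}z}$ for every $z$.*

*Proof.* We first work on $\mathcal Q=(a,b)+i(-h,h)$ with $a>0$. Call $\beta$ *good* if $v(\beta,\cdot)\in L^2(\mu_\beta)$, the second equation in (S6) holds, and $\liminf_n\kappa_n(\beta)<\infty$. By Lemma S4 and Fatou's lemma, almost every $\beta$ is good.

*Step 1: flows along segments.* Let $\gamma$ be a horizontal segment, or a vertical segment over a good $\beta$, parametrised by arc length. By (S6) and (E), it has a *lift*: a random curve $x$ with $\dot x=\dot\gamma\,v$ and with marginals $\mu_{\operatorname{Re}\gamma}$. Put $I_n=\int_\gamma\sqrt{L_n}$, evaluated along the lift. Cauchy–Schwarz gives
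$$\mathbb E\,I_n^2\le|\gamma|\int_\gamma\kappa_n .\tag{S9}$$

Couple any two lifts so that they start at the same point, and divide $\gamma$ into $k$ equal pieces. Suppose the lifts agree at the start of a piece and differ at its end. By Lemma S5, their final vectors $e_n$ make an angle greater than $1$, outside an event of probability $o(1)$. The two integrals $I_n$ over that piece must then sum to at least $1$.

By (S9) and Chebyshev's inequality, the lifts end at different points with probability at most
$$\frac{4|\gamma|}k\liminf_n\int_\gamma\kappa_n .$$
This tends to zero as $k\to\infty$. The same applies to every subsegment.

Taking two conditionally independent copies shows that a lift is determined by its starting point, and lifts are unique. They therefore define measure-preserving maps which compose along segments and are inverted by reversing the segment.

*Step 2: transport around a rectangle.* Let $\mathcal R\subset\mathcal Q$ be a rectangle with vertical sides over good values of $\beta$. Let $\Phi$ be the composite of the four maps around $\partial\mathcal R$, based at a corner with real part $\beta$. Let $U_n$ be the unitary holonomy of $\nabla$ around the same loop.

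Sweep out $\mathcal R$ by a family of loops. The derivative of the holonomy is an integral of unitary conjugates of the curvature. Since $R\ge0$, (S7) gives
$$\|U_n-\mathbb 1\|_1\le\tfrac12N_n\iint_{\mathcal R}\ell_n'' .$$
We also have $\int|e_n\rangle\langle e_n|\,B_n\,d\mathrm{vol}=\mathbb 1/N_n$. So Lemma S5 yields
$$\int\big(1-\operatorname{Re}\langle e_n,U_ne_n\rangle\big)\,d\mu_\beta\le\tfrac12\iint_{\mathcal R}\ell_n''+o(1).$$

If $\Phi x\ne x$, then $e_n(\beta,x)$ and $e_n(\beta,\Phi x)$ make an angle greater than $1$, outside an event of probability $o(1)$. In that case either $I_n\ge\frac12$ along the loop, or $U_n$ turns the ray of $e_n(\beta,x)$ through an angle at least $\frac12$. Since $1-\cos\frac12>\frac19$,
$$\mu_\beta\{\Phi x\ne x\}\le4|\partial\mathcal R|\int_{\partial\mathcal R}\kappa_n+\tfrac92\iint_{\mathcal R}\ell_n''+o(1).\tag{S10}$$

*Step 3: a consistent map on $\mathcal Q$.* Fix a good $\beta_0\in(a,b)$, and pass to a subsequence along which $\kappa_n(\beta_0)$ is bounded. Sample $x\sim\mu_{\beta_0}$ at the point $\beta_0$. Define $X^1(z)$ by transporting $x$ first vertically and then horizontally to $z$. Define $X^2(z)$ using the opposite order.

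Both maps have jointly measurable versions. For the vertical flows, this follows by applying (E) to the stationary measure $\mu_\beta\,d\beta$ with velocity $(0,iv)$.

Take a square grid of mesh $\delta<h$ with a uniformly random shift, and add the lines $\beta=\beta_0$ and $t=0$. Base the loop around each cell at its corner nearest to $\beta_0$. Suppose each such loop fixes the value of $X^1$ at that corner. Induction over the columns then gives $X^1=X^2$ at every vertex.

Each of these corner values has law $\mu_\beta$, so we may sum (S10) over the cells. Each cell has perimeter at most $4\delta$, each edge lies in at most two cells, and there are at most $4h/\delta$ horizontal lines. Averaging over the shift gives
$$\mathbb E\sum_{\mathcal R}|\partial\mathcal R|\int_{\partial\mathcal R}\kappa_n\le48h\int_a^b\kappa_n+16\,\delta h\,\kappa_n(\beta_0).$$
The curvature terms satisfy $\sum_{\mathcal R}\iint_{\mathcal R}\ell_n''\le2h\int_a^b\ell_n''$. By Fatou's lemma and Lemma S4, the probability of a disagreement at some vertex is at most $C_bh+O(\delta)$, with $C_b$ independent of $a$.

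By the Lebesgue density theorem, the shifted grid meets any fixed set of positive area with probability tending to one as $\delta\to0$. Hence $X^1=X^2$ almost everywhere on $\mathcal Q$, on an event $\mathcal A$ of probability at least $1-C_bh$.

*Step 4: this map is a leaf.* On $\mathcal A$, the common map $X$ is absolutely continuous on almost every horizontal and vertical line. Its derivatives $\partial_\beta X=v$ and $\partial_tX=iv$ are almost surely square-integrable. So $X$ is a $W^{1,2}$ solution of the Cauchy–Riemann equation.

View $X$ as a rank-one projector $\Pi$. The equation gives $[\partial_{\bar z}\Pi,\Pi]=-\partial_{\bar z}\Pi$ and $[\partial_z\Pi,\Pi]=\partial_z\Pi$. Thus $\operatorname{div}[\operatorname{grad}\Pi,\Pi]=0$, which is the weak harmonic map equation. By Hélein's theorem, $X$ is smooth, and hence holomorphic. The law of $X(z)$ on $\mathcal A$ is at most $\mu_{\operatorname{Re}z}$ for almost every $z$, and so for every $z$ by continuity.

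Choose a holomorphic lift $Y$ of $X$ to $\mathcal V\setminus\{0\}$. The function $\log K_n(z,Y(z))$ is subharmonic, and
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\iint_{\mathcal Q}\partial_z\partial_{\bar z}\log K_n(z,Y(z))\Big]\le2h\int_a^b\kappa_n=O(1).$$
By Lemma S3 and (C), $\frac1n\log K_n\to\varphi$ pointwise and locally boundedly. Fatou's lemma now shows that $\varphi(z,Y(z))$ is almost surely harmonic on $\mathcal A$. Multiplying $Y$ by a nonvanishing holomorphic function makes it zero. We choose the remaining constant phase uniformly at random.

*Step 5: letting $a\to0$.* Every leaf satisfies $1\le|Y|^2\le1/c$. By Montel's theorem, the leaves over a given rectangle form a compact set under locally uniform convergence. Take a diagonal weak limit of the measures just constructed as $a\to0$. The mass bound and the domination by $\mu_{\operatorname{Re}z}$ both pass to the limit. ∎

### C. Leaves at the boundary

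**Lemma S7 (Reflection).** *Let $Y$ be a leaf over $(0,b)+i(-h,h)$ with $\det Y\not\equiv0$. Then $Y$ extends holomorphically across $i(-h,h)$. On that segment, $Y$ is invertible, $|Y|=1$, and $Y'\in\frac12\partial f(YY^\dagger)Y$.*

*Proof.* On the connected open set $\{\det Y(z)\ne0\}$, put $M(z)=\nabla P_\beta(YY^\dagger)$ and $W=Y^\dagger M$. Let $k(z)$ be a holomorphic matrix function. For $\epsilon>0$, the function
$$\epsilon^{-1}\big(e^{\varphi(z,Y+\epsilon k)}-1\big)$$
is subharmonic. As $\epsilon\to0$, it converges locally uniformly to $2\operatorname{Re}\operatorname{Tr}Wk$.

Replacing $k$ by $-k$ and $\pm ik$ shows that $\operatorname{Tr}Wk$ is harmonic. In particular, both $W$ and $zW$ are harmonic, so $W$ is holomorphic.

The matrix $WY=Y^\dagger MY$ is holomorphic and Hermitian. It is therefore a constant $\varrho$, which is a full-rank state by Lemma S2(c). That lemma also gives $Y^\dagger Y\le c^{-\beta}\varrho$, while $\operatorname{Tr}Y^\dagger Y\ge1$. Hence $Y^\dagger Y\to\varrho$ uniformly as $\beta\to0$.

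Put $A=Y\varrho^{-1/2}$, so that $A^\dagger A\to\mathbb 1$ uniformly. To the left of the imaginary axis, define $A(z)=\big(A(-\bar z)^\dagger\big)^{-1}$. Near the axis, this function is bounded and holomorphic on both sides, and its jump tends to zero uniformly. So it is holomorphic across the axis and unitary on it.

Finally, $M^{-1}=AA^\dagger$. Differentiating $AA^\dagger=\mathbb 1$ along the axis shows that $A'A^\dagger$ is Hermitian there. Consequently, as $\beta\to0$ with $t$ fixed,
$$\nabla f_\beta(YY^\dagger)=\frac{\mathbb 1-M}\beta\ \longrightarrow\ g:=2A'(it)A(it)^\dagger .$$
By (S1) and (F), $g\in\partial f\big(Y(it)Y(it)^\dagger\big)$. Since $Y'=A'\varrho^{1/2}=\frac12gY$ at $z=it$, the lemma follows. ∎
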